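# When Can the Dual Stepsize Depend on the Sample? An Exact Criterion for Stochastic Block Coordinate Primal-Dual Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic primal-dual methods whose dual stepsize is computed from the *currently sampled* blocks, as in the SP-BCD method of Zhu and Storkey. Such stepsizes fluctuate forever, which the existing theory of adaptive primal-dual methods excludes. We give a *necessary and sufficient* condition, in terms of two moments of the stepsize, for mean-square stability on all convex problems at small steps. Under this condition the iterates converge almost surely and the expected gap is $O(1/T)$. The published configuration of SP-BCD is shown to diverge on a $2\times2$ problem, however its steps are scaled, and we give two repairs. We also find that the Chambolle–Pock method tolerates independent random dual steps exactly when their relative variance is less than twice the extrapolation parameter.

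## 1 Introduction

Regularized risk minimization and linearly constrained learning both lead to the **separable convex-concave saddle point (Sep-CCSP) problem**

$$\min_x\max_y\ L(x,y)=\sum_{j=1}^J f_j(x_j)+\langle y,Ax\rangle-\sum_{k=1}^m g_k^*(y_k).\tag{1}$$

Throughout, the blocks are finite-dimensional, the functions are proper, closed and convex, and a saddle point exists. We write $f$ and $g^*$ for the two sums, $A_j$ for the column blocks of $A$, and $A_{kj}$ for its individual blocks. Taking $m=1$ allows an arbitrary $g^*$.

A block coordinate method updates a random set $S$ of $K$ primal blocks and then takes a proximal step in $y$ with penalties $\sigma_k$. Only the sampled columns have acted, so it is tempting to fit $\sigma$ to those columns.

**Example 1.** With scalar blocks, SP-BCD [17] uses the primal and dual penalties

$$h_j=\sum_k|A_{kj}|,\qquad \sigma_k=\frac JK\sum_{j\in S}|A_{kj}|.\tag{2}$$

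Here the sample changes the *shape* of the dual metric.

**Example 2.** AdaSPDC [16] uses one penalty, proportional to $\max_{j\in S}\|A_j\|$, for the variable that it updates in full. Here the sample changes only the *size* of the metric.

We ask which dependence on the sample is safe. Theorem 1 gives an exact answer for a family of methods that contains SP-BCD and the stochastic primal-dual hybrid gradient method (SPDHG). It assumes neither smoothness nor strong convexity. Theorem 2 shows that a reweighted extrapolation makes every bounded rule converge under explicit stepsize conditions. Section 4 gives the consequences, including a counterexample to Theorem 1 of [17].

The closest earlier result is the adaptive SPDHG of Chambolle et al. [5]. Its steps must be chosen before the sample is drawn, and their relative decreases must be summable, so they converge. Summable variation is also required in [3, 10], while the linesearch of [11] fixes the ratio of the two steps in the merely convex case. The methods in [1, 15] switch dual blocks on and off at random but keep their stepsizes fixed. None of these results covers Examples 1 and 2. For the deterministic method with constant steps, convergence was extended to extrapolation parameters $\theta>1/2$ in [4] and to all $\theta>0$ in [14]. That last threshold is the zero-variance case of ours.

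## 2 Primal-dual Framework with Sampled Blocks

Let $p=K/J$, let $H=\operatorname{diag}(h)\succ0$, and let $I_S$ be the projection onto the blocks in $S$. The methods we consider perform the updates

$$u^t=\arg\min_u\ f(x^t+u)+\langle y^t,Au\rangle+\tfrac12\|u\|_h^2,\qquad x^{t+1}=x^t+I_{S_t}u^t,\tag{3}$$

$$y^{t+1}=\arg\min_y\ g^*(y)-\langle y,v^t\rangle+\tfrac12\sum_k\sigma_k^t\|y_k-y_k^t\|^2.\tag{4}$$

Only the sampled blocks of $u^t$ are computed. The vector $v^t$ is an extrapolation of $Ax^t$. The Chambolle–Pock method [7] has $K=J$ and $v^t=Ax^{t+1}+\theta Au^t$. SPDHG [2, 6], with the roles of the two variables exchanged, has $v^t=Ax^{t+1}+p^{-1}AI_{S_t}u^t$.

For constant $\sigma$, these methods are analyzed by telescoping a weighted distance to a saddle point. The proof in [17] does the same with a random $\sigma^t$. However, distances in successive metrics do not cancel, and $y^{t+1}$ is correlated with $S_t$. We work instead in the metric of the *mean* stepsize and keep track of the correlation.

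## 3 Our Method: Separating Fresh and Stored Extrapolation

A **rule** is a joint law of $(S,\sigma)$ such that $|S|=K$, $\mathbb P(j\in S)=p$ for every $j$, and the stepsizes $1/\sigma_k$ are positive and bounded. The penalties may be functions of $S$ or may use further randomness.

SP-BCD stores the latest increment $\delta_j$ of each block, following SAGA [9]. We give separate weights $\alpha,\theta\ge0$ to the fresh increment and to this memory:

$$v^t=Ax^t+\frac\alpha pAI_{S_t}u^t+\theta A\Big(\delta^t+\frac1pI_{S_t}(u^t-\delta^t)\Big),\qquad \delta^{t+1}=\delta^t+I_{S_t}(u^t-\delta^t).\tag{5}$$

> **Algorithm 1.** Block coordinate primal-dual method with sampled stepsizes
>
> **Input:** a rule, penalties $h$, weights $\alpha,\theta$. **Initialize:** $x^0$, $y^0$, $\delta^0=0$.
>
> For $t=0,1,\dots$:
> 1. Draw $(S_t,\sigma^t)$ from the rule, independently of the past.
> 2. Update the blocks in $S_t$ in parallel by (3).
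> 3. Compute $v^t$ and $\delta^{t+1}$ by (5), and then $y^{t+1}$ by (4).

Three features of this family are useful.

*1.* The choice $(\alpha,\theta)=(1,p)$ is exactly SP-BCD, whose extrapolated variable is $\bar x^t=x^t+\theta\delta^t$.

*2.* The choice $(1+p,0)$ is SPDHG. For $K=J$, the choice $(1,\theta)$ is the Chambolle–Pock method.

*3.* If $Ax^t$ and $A\delta^t$ are cached, an iteration reads only the sampled columns.

### Convergence Analysis

Define the mean step, the relative step and its moments by

$$s_k=\mathbb E[1/\sigma_k],\qquad W_k=\frac1{s_k\sigma_k},\qquad w_{kj}=\mathbb E[W_k\mid j\in S],\qquad \nu_k=\mathbb E[W_k^2].$$

Let $\kappa=\max_k\operatorname{ess\,sup}W_k$ and $\hat A=\operatorname{diag}(s)^{1/2}AH^{-1/2}$. For a saddle point $(x^\star,y^\star)$ we use the gap of [17], the optimality residual and the initial distance:

$$\begin{aligned}
\mathcal G_t&=L(x^t,y^\star)-L(x^\star,y^t),\\
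R_t^2&=\operatorname{dist}_{1/h}^2\big(0,\partial f(x^t)+A^Ty^t\big)+\operatorname{dist}_s^2\big(0,\partial g^*(y^t)-Ax^t\big),\\
d_0^2&=\|x^0-x^\star\|_h^2+\|y^0-y^\star\|_{1/s}^2.
\end{aligned}$$

We assume $R_0<\infty$, which one preliminary proximal step in each variable ensures.

Call a rule **stable** for $(\alpha,\theta)$ if there are $\eta>0$ and $C<\infty$ such that

$$\sum_{t=0}^\infty\mathbb E\big[\mathcal G_t+R_t^2\big]\le\frac Cp\big(d_0^2+\mathcal G_0+R_0^2\big)\tag{6}$$

for every problem (1), every $h$ with $\|\hat A\|\le\eta p$, every saddle point and every start. By convexity, (6) gives an $O(1/T)$ expected gap at the average of the first $T$ iterates.

We say that the method **diverges on $A$** if, for $f=\frac\mu2\|x\|^2$, $g^*=\frac\mu2\|y\|^2$ and every sufficiently small $\mu\ge0$, some start gives

$$\limsup_{t\to\infty}\big(\mathbb E\|(x^t,y^t)\|^2\big)^{1/t}>1.$$

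For $\mu>0$ the gap equals $\frac\mu2\|(x,y)\|^2$. Each iterate is a difference of two partial sums, so the expected gap at the averages is then unbounded too.

**Theorem 1.** *A rule is stable for $(\alpha,\theta)$ if and only if both of the following hold.*

- **(A)** *For every $j$, the number $\alpha w_{kj}$ does not depend on $k$.*
- **(B)** *For all $k$ and $j$, $\ 2(\alpha w_{kj}+\theta)>1+p\nu_k$.*

*In that case $\eta$ and $C$ depend only on $\alpha,\theta,\kappa$ and the margin in (B). For $\|\hat A\|\le\eta p$, the iterates are bounded in mean square and converge almost surely to a saddle point.*

*If (A) fails, or if an inequality in (B) is strictly reversed, there is a matrix $A$ with at most four nonzero entries on which the method diverges for every sufficiently large scalar $h$.*

The proofs of both theorems in this section are in the Appendix.

*Remark.* Condition (B) is an energy balance. On a bilinear problem, in units of $\|u\|^2$, the primal step injects $1/2$, the dual step injects $p\nu_k/2$, and extrapolation removes $\alpha w_{kj}+\theta$. The theorem says that no nonsmooth convex problem needs more. Condition (A) arises because the fresh extrapolation acts, on average, through the matrix $(w_{kj}A_{kj})$. An arbitrarily small entrywise distortion can reverse its effect along a small singular direction of $A$.

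The bound $\|\hat A\|\le\eta p$ is conservative when $p$ is small. If the numbers $w_{kj}$ are known, we can cancel the distortion and take larger steps. This correction is in the spirit of the probability-weighted extrapolation of [1].

**Theorem 2.** *Take any rule. Put $c=1+\kappa p$ and $\tilde A_{kj}=(c/w_{kj}-p)A_{kj}$, and replace (5) by $v^t=Ax^{t+1}+p^{-1}\tilde AI_{S_t}u^t$. Suppose that, for some $\gamma<1$,*

$$\kappa\big\|\operatorname{diag}(\sigma)^{-1/2}\tilde AI_SH^{-1/2}\big\|^2\le\gamma p\quad\text{almost surely},\qquad \kappa^2p\|\hat A\|^2\le\gamma.\tag{7}$$

*Then the iterates converge almost surely to a saddle point, and*

$$\sum_{t=0}^\infty\mathbb E\,\mathcal G_t\le\frac1p\|x^0-x^\star\|_h^2+\|y^0-y^\star\|_{1/s}^2+\max\{1/p,\kappa\}\,\mathcal G_0.$$

For constant $\sigma$ this method is SPDHG, and the first condition in (7) implies the second by Jensen's inequality. If also $K=1$, it is the usual blockwise condition of [2, 6].

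## 4 Applications

We now evaluate the criterion in three settings.

### 4.1 One Block per Iteration

Call a rule *scalar* if $\sigma$ is a fixed vector times a random number. We then drop the index $k$ from $w_{kj}$ and $\nu_k$.

**Corollary 1.** *Let $K=1$ and $J\ge2$, and consider rules in which $\sigma$ is a function of the sampled block.*

1. *A rule is stable for SP-BCD if and only if it is scalar and $\min_jw_j>\frac12+\frac{\nu-2}{2J}$.*
2. *All scalar rules are stable for $(\alpha,\theta)$ if and only if $\theta\ge1$.*
3. *If $m\ge2$, all rules are stable for $(\alpha,\theta)$ if and only if $\alpha=0$ and $\theta\ge1$.*

*Proof.* Here $W_k=w_{kj}$ when $S=\{j\}$. So for $\alpha>0$, condition (A) says that the rule is scalar, and part 1 follows. Since $\sum_jw_{kj}=J$, we have $p\nu_k=\sum_j(w_{kj}/J)^2<1$. Thus $\theta\ge1$ implies (B). If $\theta<1$, take scalar rules with $w_1\to J$. For $j=2$ the two sides of (B) tend to $2\theta$ and $2$, so (B) eventually fails. ∎

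With many blocks and bounded $\nu$, SP-BCD therefore allows the step to change in size, down to about half its mean, but never in shape. Part 3 gives a first repair, which needs no reweighting. With small enough primal steps, the extrapolation

$$v^t=A(x^t+\delta^t)+JA_j(u_j^t-\delta_j^t),\qquad S_t=\{j\},$$

works for every such rule.

### 4.2 The Published Configuration of SP-BCD

Theorem 1 fixes the rule and lets the matrix vary. Divergence also occurs when the rule is computed from the matrix itself.

**Proposition 1.** *Let $A$ have positive entries and rank at least two, and let its rows be permutations of one another. Then SP-BCD with scalar blocks, $K=1$ and the penalties (2) diverges on $A$. It still diverges if $h$ and $\sigma$ are multiplied by arbitrary positive constants.*

An example is $A=\begin{pmatrix}1+\epsilon&1\\1&1+\epsilon\end{pmatrix}$ for any $\epsilon>0$. Hence Theorem 1 of [17] fails even when the stepsizes fluctuate arbitrarily little. The cause is that (2) replaces the sampled column by its sign vector in the extrapolation. A related instability is known for signed-regressor adaptive filters [13].

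Theorem 2 gives a second repair, for every $K$.

**Corollary 2.** *Let the blocks be scalar, and suppose that the penalties in (2) are always positive. Keep $\sigma$ as in (2) and multiply $h$ by any $\beta>\kappa(1+\kappa p)^2/\underline w^2$, where $\underline w=\min_{k,j}w_{kj}$. Then (7) holds.*

If the absolute entries within each row differ by a factor of at most $\rho$, then $\kappa\le\rho$ and $\underline w\ge1/\rho$. In that case $\beta$ can be chosen independently of the dimensions.

### 4.3 The Batch Method with Random Steps

For $K=J$ we have $p=w_{kj}=1$, and Theorem 1 gives the following.

**Corollary 3.** *The Chambolle–Pock method with bounded i.i.d. dual stepsizes is stable if and only if*

$$\operatorname{Var}(1/\sigma_k)<2\theta\,\big(\mathbb E[1/\sigma_k]\big)^2\quad\text{for every }k.$$

For example, with $\theta=1$ and a small enough primal step, the dual step may be redrawn uniformly from an interval $(0,2s)$ at every iteration.

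## 5 Conclusion and Future Work

Two moments of a sampled dual stepsize decide whether the method is stable on all convex problems. The rule proposed for SP-BCD can fail, but the method's own memory mechanism repairs it when used with different weights.

Our divergence results concern moments and expected gaps. We do not claim almost sure divergence, and the threshold for almost sure convergence alone may differ from (B). We have also not determined the largest admissible $\eta$, or treated non-scalar metrics that do not match the separable structure of $g^*$.

## Appendix: Proofs

### A.1 One-step relations

Use the variables $H^{1/2}(x-x^\star)$ and $\operatorname{diag}(s)^{-1/2}(y-y^\star)$, again called $x$ and $y$, and write $A$ for $\hat A$. Subtract from $f_j$ and $g_k^*$ their supporting affine functions given by the saddle point conditions. This gives convex functions $F_j,G_k\ge0$ that vanish at $0$, with sums $F,G$ and gap $\mathcal G=F(x)+G(y)$. The algorithm keeps its form, with primal step $1$ and dual step $W=\operatorname{diag}(W_kI)$. Note that $\mathbb EW=I$.

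We drop the time index and write $^+$ for the next value and $\Delta$ for the increment. In one-step formulas, $\mathbb E$ is conditional on the past.

We carry subgradients $\zeta\in\partial F(x)$ and $\xi\in\partial G(y)$, initially those attaining $R_0$. Put $r=W^{-1}\Delta y$. The optimality conditions of (3) and (4) are

$$-A^Ty-u\in\partial F(x+u),\qquad \xi^+:=v-r\in\partial G(y^+).$$

Set $\zeta_j^+=-A_j^Ty-u_j$ for $j\in S$, and leave the other blocks of $\zeta$ unchanged. Define

$$a=-A^Ty-\zeta,\qquad q=Ax-\xi,\qquad e=v-Ax,\qquad b=q+e.$$

The vectors $u,a,q$ are determined by the past, and $R_t^2\le\|a\|^2+\|q\|^2$. Substitution gives

$$a^+=a+I_S(u-a)-A^T\Delta y,\qquad q^+=r-e+AI_Su.\tag{8}$$

Define the blockwise decreases

$$D_j=F_j(x_j)-F_j(x_j+u_j)-\langle y,A_ju_j\rangle,\qquad Q_k=G_k(y_k)-G_k(y_k^+)+\langle v_k,\Delta y_k\rangle,$$

with sums $D$ and $Q$. The subgradient inequalities at the two ends of each step give

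$$\|u_j\|^2\le D_j\le\langle a_j,u_j\rangle,\qquad W_k\|r_k\|^2\le Q_k\le W_k\langle b_k,r_k\rangle.\tag{9}$$

Hence $\|u_j\|\le\|a_j\|$, $\ 0\le D_j\le\|a_j\|^2$ and $\|r_k\|\le\|b_k\|$. By induction, all these quantities are bounded at each fixed time, so all expectations below exist.

**Lemma 1.** *Let $N=\frac1{2p}\|x\|^2+\frac12\|y\|^2$ and $\Phi=G(y)-F(x)-\langle y,Ax\rangle$. For the extrapolation of either theorem,*

$$\mathbb E\Delta N\le-\mathcal G+D-\tfrac12\|u\|^2+\langle y,\mathbb E[We]\rangle+\mathbb E\Big[\sum_kW_kQ_k-\tfrac12\|Wr\|^2\Big],\tag{10}$$

$$\mathbb E\Delta\Phi=pD-\mathbb EQ+\mathbb E\langle e-AI_Su,Wr\rangle,\tag{11}$$

$$p^{-1}\mathbb E\Delta F_j=-D_j-\langle y,A_ju_j\rangle.\tag{12}$$

*Equality holds in (10) when $F=G=0$.*

*Proof.* The subgradient inequality between $x+u$ and $0$ gives

$$\tfrac1{2p}\mathbb E\Delta\|x\|^2=\langle x+u,u\rangle-\tfrac12\|u\|^2\le-\langle y,Ax\rangle-F(x)+D-\tfrac12\|u\|^2.$$

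Similarly, $\langle y_k^+,\xi_k^+\rangle\ge G_k(y_k^+)$ gives

$$\begin{aligned}
\tfrac12\Delta\|y\|^2&=\langle y^+,W(v-\xi^+)\rangle-\tfrac12\|Wr\|^2\\
&\le\langle y,Wv\rangle+\sum_kW_k\big(Q_k-G_k(y_k)\big)-\tfrac12\|Wr\|^2.
\end{aligned}$$

Both are equalities when $F=G=0$. Adding them and using $\mathbb EW=I$ proves (10).

The definitions give $\Delta\Phi=\sum_{j\in S}D_j-Q+\langle v-Ax^+,\Delta y\rangle$, which proves (11). Equation (12) follows from the definition of $D_j$. ∎

Now assume (5) and $\|A\|\le\eta p$ with $\eta\le1$. Put

$$Z^2=\|a\|^2+\|\delta\|^2+\|q\|^2/p.$$

Constants in $O(\cdot)$ depend only on $\alpha,\theta,\kappa$. For any $z$ determined by the past, $\mathbb E\|I_Sz\|^2=p\|z\|^2$. Therefore, in the conditional $L^2$ norm,

$$e,\ AI_Su=O(\eta\sqrt p\,Z),\qquad b,\ r,\ \Delta y=O(\sqrt p\,Z).\tag{13}$$

Let $B=\mathbb E[WAI_S]/p$. Its blocks are $w_{kj}A_{kj}$, and $\|B\|\le\kappa\eta\sqrt p$. Define

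$$\Psi=\frac\theta p\langle y,(B-A)\delta\rangle.$$

**Lemma 2.** *Under these assumptions,*

$$\mathbb E\Delta(N-\Psi)\le-\mathcal G+D-\tfrac12\|u\|^2+\langle y,(\alpha B+\theta A)u\rangle+\tfrac12\sum_k\nu_k\|q_k\|^2+O(\eta Z^2),\tag{14}$$

$$\mathbb E\Delta\big(\Phi+\kappa\|q\|^2\big)\le pD-\|q\|^2+O(\eta pZ^2),\tag{15}$$

$$p^{-1}\mathbb E\Delta\|a\|^2=\|u\|^2-\|a\|^2+O(\eta Z^2),\qquad p^{-1}\mathbb E\Delta\|\delta\|^2=\|u\|^2-\|\delta\|^2.\tag{16}$$

*When $F=G=0$, (14) is an equality up to its error term.*

*Proof.* By (5),

$$\mathbb E[We]=(\alpha B+\theta A)u+\theta(B-A)(u-\delta).$$

Also

$$\mathbb E\Delta\Psi=\theta\langle y,(B-A)(u-\delta)\rangle+\tfrac\theta p\mathbb E\langle\Delta y,(B-A)\delta^+\rangle.$$

The last term is $O(\eta Z^2)$, by (13) and $\|B-A\|=O(\eta\sqrt p)$. By (9),

$$\sum_kW_kQ_k-\tfrac12\|Wr\|^2\le\langle Wb,Wr\rangle-\tfrac12\|Wr\|^2\le\tfrac12\|Wb\|^2,$$

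with equality when $F=G=0$, since then $r=b$. Moreover, $\mathbb E\|Wb\|^2=\sum_k\nu_k\|q_k\|^2+O(\eta pZ^2)$. Substitution in (10) proves (14).

Next put $Y=\mathbb E[\|b\|^2-\|r\|^2]$. Since $\|r_k\|\le\|b_k\|$ in every block,

$$\mathbb EQ\ge\mathbb E\sum_kW_k\|r_k\|^2\ge\mathbb E\sum_kW_k\|b_k\|^2-\kappa Y=\|q\|^2-\kappa Y+O(\eta pZ^2).$$

By (8) and (13), $\mathbb E\Delta\|q\|^2=-Y+O(\eta pZ^2)$. The last term of (11) is also $O(\eta pZ^2)$. The terms in $Y$ cancel, which proves (15).

Finally, (16) follows from (5), (8) and the $L^2$ bound $A^T\Delta y=O(\eta p^{3/2}Z)$. ∎

### A.2 Theorem 1: sufficiency

Function values and successive increments also enter the deterministic Lyapunov functions of [4, 14]. Here $\Phi$ pays for the variance of the step, the residual terms absorb the nonlinearity of the proximal maps, and $\Psi$ removes the bias of the memory.

By (A), $c_j=\alpha w_{kj}+\theta$ is well defined, and $(\alpha B+\theta A)u=\sum_jc_jA_ju_j$. Let $\nu=\max_k\nu_k\le\kappa$. By (B), there is $\varepsilon\in(0,1]$ with $c_j\ge(1+p\nu)/2+\varepsilon$ for all $j$. Put $\lambda=(p\nu+\varepsilon)/(2p)$ and

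$$V=N-\Psi+\frac1p\sum_jc_jF_j(x_j)+\lambda\big(\Phi+\kappa\|q\|^2\big)+\frac{\|a\|^2}{2p}+\frac{\varepsilon\|\delta\|^2}{4p}.$$

Add (12) and (14)–(16) with these weights. The terms $\langle y,A_ju_j\rangle$ cancel and $p\lambda=O(1)$, so

$$\begin{aligned}
\mathbb E\Delta V\le{}&-\mathcal G+\sum_j(1-c_j+p\lambda)D_j-\tfrac12\|a\|^2-\frac\varepsilon{2p}\|q\|^2\\
&+\frac\varepsilon4\big(\|u\|^2-\|\delta\|^2\big)+O(\eta Z^2).
\end{aligned}$$

We have $1-c_j+p\lambda\le(1-\varepsilon)/2$, $\ 0\le D_j\le\|a_j\|^2$ and $\|u\|\le\|a\|$. Thus, when $\eta$ is a small enough multiple of $\varepsilon$,

$$\mathbb E\Delta V\le-\mathcal G-\frac\varepsilon4Z^2+O(\eta Z^2)\le-\mathcal G-\frac\varepsilon8Z^2.\tag{17}$$

The coefficients of $F_j$ and $G$ in $V$ are $c_j/p-\lambda>0$ and $\lambda>0$. The only indefinite terms satisfy

$$\lambda|\langle y,Ax\rangle|=O(\eta)N,\qquad |\Psi|=O(\eta)\big(N+\|\delta\|^2/p\big).$$

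After decreasing $\eta$ if necessary, $V\ge N/2$. Since $\delta^0=0$, we also have $V^0\le O(1/p)(d_0^2+\mathcal G_0+R_0^2)$. Summing (17) proves (6) and mean-square boundedness. Almost sure convergence is proved in A.5.

### A.3 Theorem 1: necessity

On the quadratic problems in the definition of divergence, the state $(x,y,\delta)$ evolves by i.i.d. bounded matrices. These depend continuously on $\mu$, uniformly over the sample.

**Lemma 3.** *If the mean iteration matrix at $\mu=0$ has an eigenvalue of modulus greater than one, then the method diverges on $A$.*

*Proof.* Such an eigenvalue persists for small $\mu$. A left eigenvector that vanishes on $\{\delta=0\}$ has eigenvalue $1-p$, because $\mathbb E\delta^+=(1-p)\delta+pu$ and $u$ does not depend on $\delta$. So some real start with $\delta^0=0$ has an exponentially growing mean state. Since

$$\mathbb E\delta^{t+1}=(1-p)\mathbb E\delta^t+\mathbb E(x^{t+1}-x^t),$$

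the mean of $(x^t,y^t)$ cannot be subexponential. Jensen's inequality finishes the proof. ∎

In both constructions below, the blocks are scalar and $F=G=0$. Scaling the normalized matrix toward zero corresponds to fixing the original matrix and letting a scalar $h$ grow.

**Failure of (A).** Here $\alpha>0$ and $w_{kj}\ne w_{k'j}$ for some $k,k',j$. Since $|S|=K$, every row of $(w_{kj})$ sums to $J$. Hence some $j'$ satisfies

$$\beta:=w_{kj}-w_{k'j}-w_{kj'}+w_{k'j'}\ne0.$$

Let $A$ vanish outside these two rows and two columns. On them, let it equal $\tau A_*$, where

$$A_*=\frac12\begin{pmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{pmatrix}.$$

Write $B=\tau B_*$. The eigenvalues of $A_*$ are $1$ and $\rho$, the latter with eigenvector $\ell=(1,-1)^T/\sqrt2$. We have

$$d:=\ell^T(\alpha B_*+\theta A_*)A_*\ell=\alpha\beta\rho/4+O(\rho^2).$$

Fix $\rho$ with $0<|\rho|<1$ and $d<0$.

We seek an eigenvector of the mean iteration with eigenvalue $1+z$, where $z\notin\{0,-p\}$. With $u=-A^Ty$, the equations for $x$ and $\delta$ give $x=pu/z$ and $\delta=pu/(z+p)$. The equation for $y$ becomes

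$$\Big[z^2I+\Big(pA+\alpha zB+\theta z\frac{pA+zB}{z+p}\Big)A^T\Big]y=0.$$

Put $z=\tau\omega$ and divide by $\tau^2$. With the rule and $\rho$ fixed, the matrix becomes

$$\omega^2I+pA_*^2+\tau\omega(\alpha B_*+\theta A_*)A_*+O(\tau^2).$$

It is analytic near $(\omega,\tau)=(\omega_0,0)$, where $\omega_0=i\sqrt p\,|\rho|$. In the eigenbasis of $A_*$, its off-diagonal entries are $O(\tau)$ and its first diagonal entry is near $p(1-\rho^2)\ne0$. It is therefore singular exactly when the Schur complement

$$\omega^2+p\rho^2+\tau\omega d+O(\tau^2)$$

vanishes. The implicit function theorem gives a root $\omega=\omega_0-\tau d/2+O(\tau^2)$. For all small $\tau>0$,

$$|1+z|^2=1+\tau^2(p\rho^2-d)+O(\tau^3)>1.$$

Lemma 3 gives divergence, which contradicts (6) for $\mu>0$.

**Failure of (B).** Suppose that $c=\alpha w_{kj}+\theta$ satisfies $\varepsilon:=(1+p\nu_k)/2-c\ge0$. Let $A_{kj}=\eta p$ be the only nonzero entry of $A$. Start from $y_k=1$, with all other coordinates zero.

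Only $x_j,y_k,\delta_j$ move, and we omit their indices. Now $a=u=-\eta py$, $\ q=\eta px$, $\ r=b$, $\ D=u^2$ and $Q=W_kb^2$. By (11), (13) and the equality case of (14),

$$\mathbb E\Delta(N-\Psi)=(\tfrac12-c)u^2+\tfrac12\nu_kq^2+O(\eta Z^2),\qquad \mathbb E\Delta\Phi=pu^2-q^2+O(\eta pZ^2).$$

Consider the quadratic form

$$U=N-\Psi+\frac{p\nu_k-\varepsilon}{2p}\Phi-\frac\varepsilon{4p}\delta^2.$$

It has $U^0=1/2$, and by (16),

$$\mathbb E\Delta U=\frac\varepsilon4(u^2+\delta^2)+\frac\varepsilon{2p}q^2+O(\eta Z^2).\tag{18}$$

Note that $Z^2$ is a positive definite form in $(x,y,\delta)$.

Suppose $\varepsilon>0$. For every small $\eta$, the form $\mathbb E\Delta U$ is positive definite. With the same $U$, it remains so for small $\mu>0$. Hence $\mathbb E\Delta U\ge c'|U|$ for some $c'>0$, and $\mathbb EU^t\ge(1+c')^t/2$. The coefficient of $\delta^2$ in $U$ is negative, so $U\le C'(x^2+y^2)$ for some $C'$. The method therefore diverges on $A$.

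Suppose $\varepsilon=0$ and that (6) holds. Then $\sum_t\mathbb E(u^2+q^2)\le2C/p$ for all small $\eta$. By (16), $\sum_t\mathbb E\delta^2\le\sum_t\mathbb Eu^2$. Thus $\sum_t\mathbb EZ^2\le4C/p^2$, and in particular $\mathbb EU^t\to0$. Summing (18) gives $1/2\le O(\eta)C/p^2$, which is false for small $\eta$. So the rule is not stable.

### A.4 Theorem 2

Normalize $\tilde A$ in the same way as $A$. Since $\mathbb E[W_k\mathbf 1_{j\in S}]=pw_{kj}$, the reweighting gives

$$\mathbb E[We]=cAu,\qquad e-AI_Su=p^{-1}\tilde AI_Su.$$

Take

$$V=N+\frac cpF+\kappa\Phi=N+\frac1pF+\kappa G-\kappa\langle y,Ax\rangle.$$

The second condition in (7) gives $\kappa|\langle y,Ax\rangle|\le\sqrt\gamma N$. Therefore

$$(1-\sqrt\gamma)N\le V\le2N+\max\{1/p,\kappa\}\mathcal G.$$

When we add (10)–(12), the coefficient of $D$ is $1-c+\kappa p=0$, and the terms $\langle y,Au\rangle$ cancel. By (9) and $W_k\le\kappa$,

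$$\sum_k(W_k-\kappa)Q_k-\tfrac12\|Wr\|^2\le-\frac\kappa2\|W^{1/2}r\|^2.$$

The first condition in (7) gives

$$\frac\kappa p\langle\tilde AI_Su,Wr\rangle\le\frac{\sqrt\gamma}2\Big(\frac1p\|I_Su\|^2+\kappa\|W^{1/2}r\|^2\Big).$$

Since $\|\Delta y\|^2\le\kappa\|W^{1/2}r\|^2$, we obtain

$$\mathbb E\Delta V\le-\mathcal G-\frac{1-\sqrt\gamma}2\big(\|u\|^2+\mathbb E\|\Delta y\|^2\big).\tag{19}$$

Summation gives the stated bound.

### A.5 Almost sure convergence

We use the standard stochastic Fejér argument [8]. By (17) or (19), $V^t$ is a nonnegative supermartingale. Almost surely it converges and the subtracted terms are summable. So $z^t=(x^t,y^t)$ is bounded, and both $\mathcal G_t$ and $\|u\|^2+\mathbb E\|\Delta y\|^2$ tend to zero. In Theorem 1 this uses (13), and we also get $a,q,\delta\to0$.

By continuity of proximal maps and Fatou's lemma, $\|u\|^2+\mathbb E\|\Delta y\|^2$ is a lower semicontinuous function of the state. At any cluster point we therefore have $u=0$, $v=Ax$ and $\Delta y=0$. These are the saddle point conditions.

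Let $P=N-\lambda\langle y,Ax\rangle$, with $\lambda=\kappa$ in Theorem 2. This quadratic form is positive definite and does not depend on the reference saddle point $z^\star$. Since $V^t-P(z^t-z^\star)\to0$, the sequence $P(z^t-z^\star)$ converges almost surely.

This holds simultaneously for a countable dense set of saddle points. Since $\sqrt P$ is a norm, it then holds for all of them. Taking $z^\star$ to be a cluster point shows that $z^t\to z^\star$. Theorems 1 and 2 are proved. ∎

### A.6 Proposition 1 and Corollary 2

*Proof of Proposition 1.* We use the original variables, with $\mu=0$. When $S=\{j\}$, the vector $\operatorname{diag}(\sigma)^{-1}A_j$ is a multiple of the all-ones vector $\mathbf 1$. Since the rows are permutations of one another, all $s_k$ equal one number $s$.

The positive semidefinite matrix $\Gamma=AH^{-1}A^T$ satisfies $\Gamma\mathbf 1\propto A\mathbf 1\propto\mathbf 1$. Its rank is at least two, so it has an eigenvector $\ell\perp\mathbf 1$ with an eigenvalue $\omega>0$. These facts are unaffected by scaling $h$ and $\sigma$.

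Put $\beta=ps\omega$ and, with full expectations,

$$X=s\ell^TA\,\mathbb Ex^t,\qquad M=s\ell^TA\,\mathbb E\delta^t,\qquad Y=\ell^T\mathbb Ey^t.$$

In the dual update, $\ell$ annihilates the terms of (5) that contain $I_S$. Hence

$$X^+=X-\beta Y,\qquad M^+=(1-p)M-\beta Y,\qquad Y^+=Y+X+pM.$$

This quotient of the mean iteration has characteristic polynomial

$$\chi(\lambda)=(\lambda-1)^2(\lambda-1+p)+\beta\big((1+p)\lambda-1\big).$$

The product of its roots is $1-p+\beta$. Also

$$\chi(1-p)=-\beta p^2<0,\qquad \chi(1-p+\beta)=\beta^2(1-p+\beta)>0.$$

So one root lies in $(1-p,\,1-p+\beta)$, and the other two have product greater than one. Lemma 3 applies. ∎

*Proof of Corollary 2.* We use the diagonal preconditioning estimate of [12]. If $|A'_{kj}|\le|A_{kj}|$ for all $k,j$, Cauchy–Schwarz gives

$$\langle y,A'I_Sx\rangle^2\le\Big(\sum_k\sum_{j\in S}|A_{kj}|y_k^2\Big)\Big(\sum_k\sum_{j\in S}|A_{kj}|x_j^2\Big)=\frac p\beta\|y\|_\sigma^2\|I_Sx\|_h^2.$$

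Since $0\le c/w_{kj}-p\le c/\underline w$, the first condition in (7) holds with $\gamma=\kappa c^2/(\beta\underline w^2)<1$.

Now take $A'_{kj}=(\underline w/w_{kj})A_{kj}$. After normalization, $\underline w\hat A=\mathbb E[W\hat A'I_S]/p$ and $\|W^{1/2}\hat A'I_S\|^2\le p/\beta$. Thus

$$\underline w\,|\langle y,\hat Ax\rangle|\le\frac1{\sqrt{p\beta}}\,\mathbb E\big[\|W^{1/2}y\|\,\|I_Sx\|\big]\le\frac{\|y\|\,\|x\|}{\sqrt\beta}.$$

Hence $\kappa^2p\|\hat A\|^2\le\gamma\kappa p/c^2\le\gamma$. ∎
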